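# Only Exponential Vigilance Makes the G-SEIV Spectral Certificate Valid on All Networks at All Vaccination Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal allocations for the networked G-SEIV epidemic model are certified by the dominant eigenvalue of a matrix $Q$, in which immunity enters only through its mean duration. We ask for which laws of that duration the certificate is valid for the stochastic epidemic on every weighted directed network, when uninfected nodes start in the disease-free steady state. For any cap on the vaccination rates, we give a necessary and sufficient condition involving one isolated node. If it holds, $e^{Qt}$ bounds the exact infection probabilities. If it fails, there are networks of nodes with identical parameters, vaccinated within the cap, on which $Q$ is uniformly Hurwitz and yet an arbitrarily small infected fraction survives for a time exponential in the network size. The exponential law is the only one that meets the condition for every cap. Bounded, lognormal and multistage Erlang laws meet it for none. For nearly constant durations, we construct networks whose hubs need a common vaccination rate of at least the order of the cube of the certified one.

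## I. Introduction

Spectral conditions turn epidemic control into convex optimization. For the Generalized Susceptible-Exposed-Infected-Vigilant (G-SEIV) model, Nowzari, Preciado and Pappas [1] allocate resources by minimizing the dominant eigenvalue of a mean-field matrix $Q$. Vaccination enters $Q$ through one number per node, the fraction of time $\tau$ that the node is susceptible in the absence of disease. This number depends only on the vaccination rate and the mean duration of vigilance. The assumption that the duration is exponential therefore looks like a convenience. We show that a guarantee for all networks and all vaccination rates requires it.

The reason is that $Q$ assigns success probability $\tau$ to every infectious contact. An infection that travels around a cycle, however, returns to a node at a time correlated with that node's last recovery. At that time the node may be more likely than usual to be susceptible.

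For the SIS model, the spectral condition is known to control the exact process [2], which supports the allocations of [3]. A version with phase-type transmission and recovery times appears in [4]. With vaccination, thresholds containing $\tau$ were derived from approximate dynamics in [5]. The exact extinction bounds of [6], [7] do not contain this factor, and [8] controls the exact SEIV process through robust moment closures instead.

Closest to our question is [9]. It allows phase-type vigilance, shows that the spectral condition characterizes local stability of the mean-field equations, and conjectures that this stability is global. General waning laws under recurrent vaccination are treated in [10] for large populations with mean-field mixing, and non-exponential immunity has long been known to cause oscillations above the threshold [11]. We know of no earlier work showing that it can sustain a stochastic network epidemic below the spectral threshold, or determining when it can.

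The paper has three main results.

1. For any vigilance law and any cap on the vaccination rates, we prove a dichotomy. Either $Q$ bounds the exact process on all networks, or some networks with uniformly Hurwitz $Q$ sustain the epidemic for an exponentially long time. A test on one node decides between the two.

2. We prove that only the exponential law passes this test at every cap, with a quantitative bound for finite caps.

3. We show that, for nearly constant durations, the certificate can underestimate the required vaccination rate by an arbitrarily large factor.

The counterexamples are weighted digraphs with suitably chosen, short infectious periods. They concern the stochastic process, and do not settle the mean-field conjecture of [9].

Section II gives the model and Section III poses the problems. Section IV solves them, Section V applies the test to standard laws, and Section VI concludes.

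### Notation and Preliminaries

Vector inequalities are entrywise, and inequalities between functions hold for all $t\ge0$. We write $f*g$ for convolution on $[0,\infty)$ and $\hat f$ for the Laplace transform. For a Metzler matrix $Q$, $\lambda_1(Q)$ is the largest real part of an eigenvalue, and $\dot x\le Qx$ implies $x(t)\le e^{Qt}x(0)$. A *clock* is a Poisson process.

We use the following standard fact [12, Ch. VI]: a regenerative process whose cycle length has a density and a finite mean converges in total variation to its stationary law.

## II. Model description

Let $A=[a_{ij}]\ge0$, with zero diagonal, be the weighted adjacency matrix of a strongly connected digraph on $N$ nodes. Node $i$ has a state $X_i(t)\in\{\mathbb S,\mathbb E,\mathbb I,\mathbb V\}$ and is *infectious* in $\mathbb E$ and $\mathbb I$.

Node $j$ contacts node $i$ at rate $a_{ij}\beta_i^E$ while in $\mathbb E$, and at rate $a_{ij}\beta_i^I$ while in $\mathbb I$. A contact moves a susceptible node to $\mathbb E$ and otherwise has no effect. The transitions $\mathbb E\to\mathbb I$, $\mathbb I\to\mathbb V$ and $\mathbb S\to\mathbb V$ occur at positive rates $\varepsilon_i$, $\delta_i$ and $\theta_i$. We call $\theta_i$ the vaccination rate.

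Each visit to $\mathbb V$ lasts an independent time with law $F$ on $(0,\infty)$ and ends in $\mathbb S$. We assume only that $F$ has a finite mean, which we take as the unit of time. Put $\bar F(t)=F((t,\infty))$. The choice $\bar F(t)=e^{-t}$ gives the model of [1] with $\gamma_i=1$.

Without disease, a node vaccinated at rate $\theta$ alternates between $\mathbb S$ and $\mathbb V$. In steady state it is susceptible with probability
$$\tau_\theta=\frac1{1+\theta},$$
and otherwise has a residual vigilance time with density $\bar F$. In a *standard initial condition*, a given set of nodes is exposed and the others are independent and in this steady state.

Let $x(t)\in\mathbb R^{2N}$ list the exact probabilities $\mathbf P(X_i(t)=\mathbb E)$, followed by $\mathbf P(X_i(t)=\mathbb I)$. Let $t_{\rm ext}$ be the first time at which no node is infectious. The matrix of [1] is
$$Q=\begin{bmatrix}TB^EA-E&TB^IA\\ E&-D\end{bmatrix},$$
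where $T,B^E,B^I,E,D$ are diagonal with entries $\tau_{\theta_i},\beta_i^E,\beta_i^I,\varepsilon_i,\delta_i$. It is the same for every $F$.

## III. Problem formulation

An allocation computed from $Q$ delivers its promised decay rate if
$$x(t)\le e^{Qt}x(0)\qquad\text{for all }t\ge0.\tag{1}$$
Before asking when this holds, we study a node that receives no contacts.

### A. Analysis of a disease-free node

Let $p_\theta(t)$ be the probability that the node is susceptible at time $t$ if it is susceptible at time $0$. Let $u_\theta(t)$ be the same probability if it enters $\mathbb V$ at time $0$. Conditioning on the first transition gives
$$u_\theta(t)=\int_{[0,t]}p_\theta(t-s)\,F(ds),\qquad p_\theta'=-\theta(p_\theta-u_\theta)\ \text{ a.e.},\qquad p_\theta(0)=1.\tag{2}$$
Thus $p_\theta$ is Lipschitz and $u_\theta$ is right-continuous. Both tend to $\tau_\theta$. Our test is that neither crosses this limit:
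$$u_\theta(t)\le\tau_\theta\le p_\theta(t)\qquad\text{for all }t\ge0.\tag{$C_\theta$}$$

For $\theta>0$ define
$$k_\theta=p_\theta-u_\theta,\qquad K_\theta=\frac{p_\theta-\tau_\theta}{\theta},\qquad w_\theta=\tau_\theta-u_\theta=k_\theta-\theta K_\theta.$$
Also set $k_0=\bar F$ and $K_0(t)=\int_t^\infty\bar F$. For every $\theta\ge0$ we have $|k_\theta|\le1$, $K_\theta'=-k_\theta$ a.e., $K_\theta(0)=\tau_\theta$ and $K_\theta(\infty)=0$. Condition $(C_\theta)$ says that $w_\theta\ge0$ and $K_\theta\ge0$, and it implies $k_\theta\ge0$.

Write $\Psi=\hat k_0$. By (2), $\hat k_\theta=s\hat p_\theta\Psi$ and $s\hat p_\theta=1-\theta\hat k_\theta$. Hence
$$\hat k_\theta=\frac{\Psi}{1+\theta\Psi},\qquad \hat K_\theta=\frac{1-\Psi}{s(1+\theta)(1+\theta\Psi)}.$$
For $0\le\eta<\theta$, multiply these by $1+(\theta-\eta)\hat k_\eta=(1+\theta\Psi)/(1+\eta\Psi)$ and invert. This gives
$$k_\eta=k_\theta+(\theta-\eta)\,k_\eta*k_\theta,\tag{3}$$
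$$\frac{1+\eta}{1+\theta}K_\eta=K_\theta+(\theta-\eta)\,k_\eta*K_\theta.\tag{4}$$
Subtracting $\theta$ times (4) from (3) yields
$$k_\eta-\frac{\theta(1+\eta)}{1+\theta}K_\eta=w_\theta+(\theta-\eta)\,k_\eta*w_\theta.\tag{5}$$
By right-continuity, these identities hold at every $t$.

**Proposition III.1** *For $\bar\theta>0$, the following are equivalent:*

*(a) $(C_{\bar\theta})$ holds;*

*(b) $(C_\theta)$ holds for all $\theta\in(0,\bar\theta]$;*

*(c) $u_\theta\le\tau_\theta$ for all $\theta\in(0,\bar\theta]$.*

*Proof:* See Appendix A. ■

**Remark III.2 (Related notions)** Equation (3) is the resolvent identity for the Volterra kernel $\bar F$. Positivity of such resolvents underlies the completely positive kernels of [13]. In reliability theory, $1-u_\theta$ is a point availability. That it can cross its limit is known [14], and a different, asymptotic property of availability singles out the exponential law in [15]. •

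Consider a sequence of networks $\mathcal G_M$ with $N_0M$ nodes, where $N_0$ is fixed. We call it *persistent* if for each $\sigma\in(0,1]$ there is $c>0$ such that, for all large $M$, some standard initial condition with $\lceil\sigma M\rceil$ exposed nodes gives
$$\mathbf P\big(t_{\rm ext}\le e^{cM}\big)\le e^{-cM}.$$
We call it *falsely certified* if it is persistent and $\sup_M\lambda_1(Q)<0$.

**Problem III.3 (Validity of the certificate)** Given a cap $\bar\theta$, determine the laws $F$ for which (1) holds on all networks with $\theta_i\le\bar\theta$. Determine also the laws for which no cap is needed.

**Problem III.4 (Cost of failure)** Decide whether a universal safety factor on the vaccination rates can compensate for ignorance of $F$.

## IV. Validity of the spectral certificate

### A. Flower networks

A *flower* consists of a *hub* and $n$ *petals*. Each petal is a directed path of $L\ge2$ edges of weight $a$, leading from the hub back to the hub through $L-1$ *relays* of its own. The network $\mathcal G_M$ consists of $M$ flowers, with an edge of weight $b/M$ from each hub to every other hub.

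All nodes have $\beta^E=\beta^I=1$ and $\varepsilon=\delta$. Hubs are vaccinated at rate $\theta_h$ and relays at rate $\theta_r$, with corresponding fractions $\tau_h$ and $\tau_r$. An infectious *episode* has length $U\sim\mathrm{Gamma}(2,\delta)$, with mean $\mu=2/\delta$. Put
$$\Lambda=n\,\tau_r^{L-1}(a\mu)^L.\tag{6}$$

**Lemma IV.1** *If $\tau_h(\mu b+\Lambda)<1$, then $\sup_M\lambda_1(Q)<0$. Moreover, $\mathbf 1^Te^{Qt}\mathbf 1\le CMe^{-ct}$ with $C,c>0$ independent of $M$.*

*Proof:* Let $\rho$ be the Perron root of $TA$. By symmetry, its eigenvector $v$ can be taken equal to $1$ at the hubs, and then equals $(\tau_ra/\rho)^\ell$ at the $\ell$th relay of a petal. The equation at a hub reads
$$1=\tau_h\Big(\frac{\mu b(1-1/M)}{\mu\rho}+\frac{\Lambda}{(\mu\rho)^L}\Big).$$
Hence $\mu\rho<1$, and then $\tau_h\Lambda\le(\mu\rho)^L\le\tau_h(\mu b+\Lambda)$.

Let $\lambda>-\delta$ solve $\rho\,[(\delta+\lambda)^{-1}+\delta(\delta+\lambda)^{-2}]=1$. Then $(v,\delta v/(\delta+\lambda))$ is a positive eigenvector of $Q$, so $\lambda=\lambda_1(Q)$. The bracket is decreasing in $\lambda$ and equals $\mu$ at $\lambda=0$. Thus $\lambda$ stays in a compact subset of $(-\delta,0)$, and the entries of the eigenvector stay in a compact subset of $(0,\infty)$. ■

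Under this hypothesis, (1) would force extinction in time $O(\log M)$. The true behavior depends instead on $\nu$, the expected number of episodes of the hub of an *isolated* flower, including the first, when the hub starts exposed and the relays start in steady state.

**Proposition IV.2** *If $\tau_h\mu b\,\nu>1$, then $(\mathcal G_M)$ is persistent.*

*Proof:* See Appendix B. ■

The quantity $\tau_h\mu b\nu$ is the household reproduction number of [16], with flowers as households. The proposition needs its own proof because the process is not assumed monotone and $F$ may have a heavy tail.

Below, $Z_0,Z_1,\dots$ are independent variables with density $\mathbf P(U>z)/\mu$. They have mean $3/(2\delta)$ and variance $7/(4\delta^2)$. If $\delta=3L/(2t_1)$ for a fixed $t_1>0$, Chebyshev's inequality gives
$$Z_1+\dots+Z_{L-1}\to t_1,\qquad Z_0\to0,\qquad U\to0\tag{7}$$
in probability as $L\to\infty$. A long petal therefore acts as a delay of length $t_1$.

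### B. Main results

**Theorem IV.3 (Solution under a cap)** *Fix $F$ and $\bar\theta>0$.*

*(i) If $(C_{\bar\theta})$ holds, then (1) holds for every network, all parameters with $\theta_i\le\bar\theta$, and every standard initial condition.*

*(ii) If $(C_{\bar\theta})$ fails, there is a falsely certified sequence of flower networks in which all nodes have the same parameters, with vaccination rate in $(0,\bar\theta]$. Inequality (1) fails on these networks for large $M$.*

*Proof of (i):* By Proposition III.1, $(C_{\theta_i})$ holds at every node. We first show that failed contacts cannot raise a node's chance of being susceptible above $\tau$.

Let $\xi$ be a disease-free trajectory with rate $\theta=\theta_i$, started either in steady state or on entry to $\mathbb V$. In both cases $\mathbf P(\xi(t)=\mathbb S)\le\tau_\theta$. Fix $t_1<\dots<t_m\le t$. Let $B$ be the event that $\xi=\mathbb V$ at all of $t_1,\dots,t_m$, and let $B_\ell$ be the event that $t_\ell$ is the first of these times with $\xi=\mathbb S$. Since the state $\mathbb S$ is memoryless,
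$$\mathbf P(B,\ \xi(t)=\mathbb S)=\mathbf P(\xi(t)=\mathbb S)-\sum_\ell\mathbf P(B_\ell)\,p_\theta(t-t_\ell)\le\tau_\theta\,\mathbf P(B).\tag{8}$$

Now construct the epidemic from independent contact clocks, holding times in $\mathbb E$ and $\mathbb I$, and disease-free trajectories $\xi_i^0,\xi_i^1,\dots$ for each node. The trajectory $\xi_i^0$ is stationary and governs the initial healthy phase, if there is one. For $q\ge1$, $\xi_i^q$ starts on entry to $\mathbb V$ and governs the healthy phase after the $q$th recovery.

Fix $i,q,t$ and condition on all the randomness except $\xi_i^q$. This determines the auxiliary epidemic $\tilde X$ in which $\xi_i^q$ is replaced by the constant $\mathbb V$. Suppose phase $q$ begins at a time $s\le t$, since otherwise it contributes nothing below. Let $s+t_1,\dots,s+t_m$ be the times in $(s,t]$ at which $i$ is contacted in $\tilde X$.

Whether a healthy node is in $\mathbb S$ or $\mathbb V$ has no effect on other nodes until a contact infects it. So $i$ is still in phase $q$ at time $t$ exactly when the event $B$ occurs for $\xi_i^q$, and in that case $X_j(t)=\tilde X_j(t)$ for all $j\ne i$. Apply (8) at time $t-s$, multiply by the indicator of $\tilde X_j(t)=\mathbb E$, take expectations and sum over $q$. The result is
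$$\mathbf P(X_i(t)=\mathbb S,\ X_j(t)=\mathbb E)\le\tau_{\theta_i}\mathbf P(X_j(t)=\mathbb E).$$
The same holds with $\mathbb I$ in place of $\mathbb E$. Substituting into the exact equations
$$\dot x_i^E=\sum_ja_{ij}\big[\beta_i^E\,\mathbf P(X_i=\mathbb S,X_j=\mathbb E)+\beta_i^I\,\mathbf P(X_i=\mathbb S,X_j=\mathbb I)\big]-\varepsilon_ix_i^E,$$
$$\dot x_i^I=\varepsilon_ix_i^E-\delta_ix_i^I,$$
gives $\dot x\le Qx$ a.e., and hence (1).

*Proof of (ii):* By Proposition III.1, $u=u_\theta$ exceeds $\tau=\tau_\theta$ somewhere for some $\theta\le\bar\theta$. By right-continuity, $u$ is bounded below by a constant larger than $\tau$ on an open interval. Choose $t_1>0$ in this interval, and set $u=0$ on $(-\infty,0)$.

Take $n=1$, $\theta_h=\theta_r=\theta$ and $\delta=3L/(2t_1)$. By (7), we can fix $L$ and a number $u_*$ with
$$\mathbf E\,u(Z_1+\dots+Z_{L-1}-Z_0)>u_*>\tau.$$

In the isolated flower, number the nodes $0,\dots,L-1$ along the cycle, starting at the hub. Let $U_\ell$ be the length of the first episode of node $\ell$. Let $s_\ell$ be the time from the start of that episode to the next ring of the rate-$a$ contact clock on its outgoing edge.

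A relay is in steady state until its first contact, which therefore infects it with probability $\tau$. If all these first contacts succeed and $s_\ell<U_\ell$ for all $\ell$, the hub receives its first contact at time $\sum s_\ell$. It is then susceptible with probability $u(\sum s_\ell-U_0)$. Hence
$$\nu-1\ \ge\ \tau^{L-1}a^L\,\mathbf E\int_{\prod_\ell(0,U_\ell)}e^{-a\sum s_\ell}\;u\Big(\sum_\ell s_\ell-U_0\Big)\,ds.$$
Divide by $\Lambda$, substitute $U_0-s_0$ for $s_0$, and let $a\downarrow0$. The right side converges to $\mathbf E\,u(Z_1+\dots+Z_{L-1}-Z_0)$.

For small $a$ we thus have $\nu\ge1+u_*\Lambda$. Since $\Lambda\to0$ and $u_*>\tau$, we also have $(1+u_*\Lambda)(1-\tau\Lambda)>1$. We can therefore choose $b$ with
$$1/\nu<\tau\mu b<1-\tau\Lambda.$$
Lemma IV.1 and Proposition IV.2 now both apply. ■

We next remove the cap.

**Theorem IV.4 (Solution without a cap)** *If $(C_\theta)$ holds, then*
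$$-\frac{2\log(1+\theta)}{\theta}\le\operatorname{Var}(F)-1\le\frac2\theta.$$
*Moreover, $(C_\theta)$ holds for every $\theta>0$ if and only if $F$ is exponential. Every other law admits a falsely certified sequence of networks whose nodes have identical parameters.*

*Proof:* Assume $(C_\theta)$. Equation (5) with $\eta=0$ gives $-K_0'\ge\frac{\theta}{1+\theta}K_0$, so
$$K_0(t)\le e^{-\theta t/(1+\theta)}.\tag{9}$$
Integrating (4) with $\eta=0$, in which all terms are nonnegative, gives $\int K_0=(1+\theta)^2\int K_\theta$. Since $p_\theta(t)\ge e^{-\theta t}$ and $K_\theta\ge0$, we have $\theta K_\theta(t)\ge(e^{-\theta t}-\tau_\theta)^+$. Therefore
$$\int_0^\infty K_0\ \ge\ \frac{1+\theta}{\theta}\Big(1-\frac{\log(1+\theta)}{\theta}\Big)\ \ge\ 1-\frac{\log(1+\theta)}\theta.\tag{10}$$
Because $\int K_0=(1+\operatorname{Var}F)/2$, the variance bounds follow from (9) and (10).

If $(C_\theta)$ holds for all $\theta$, letting $\theta\to\infty$ gives $K_0\le e^{-t}$ and $\int K_0\ge1$. Hence $K_0=e^{-t}$ and $F$ is exponential. Conversely, the exponential law has
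$$u_\theta=\tau_\theta\big(1-e^{-(1+\theta)t}\big),\qquad p_\theta=\tau_\theta+(1-\tau_\theta)e^{-(1+\theta)t},$$
which satisfy $(C_\theta)$. The last claim follows from Theorem IV.3(ii). ■

The networks in Theorem IV.3(ii) may violate the threshold only narrowly. For concentrated laws the violation can be arbitrarily large, which answers Problem III.4 in the negative.

**Theorem IV.5 (Cubic gap in the vaccination rate)** *For every $\Lambda\ge3$ there is $\omega>0$ with the following property. If $F([1-\omega,1+\omega])\ge1-\omega$, there are flower networks $(\mathcal G_M)$, with all parameters fixed except the common hub rate $\theta_h$, such that*

*(a) $\sup_M\lambda_1(Q)<0$ for every $\theta_h\ge2\Lambda$;*

*(b) $(\mathcal G_M)$ is persistent for every $0<\theta_h\le\Lambda^3/4$.*

*Proof:* Take $\theta_r=1$ and $\mu b=\Lambda$. Given $n,L,\delta$, choose $a$ so that (6) holds. Then (a) follows from Lemma IV.1.

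Put $\bar\theta=\Lambda^3/4$. By Proposition IV.2, for (b) it suffices to achieve $\Lambda\nu>1+\bar\theta$ for all $\theta_h\le\bar\theta$. Let $q=(1+\Lambda/2)^{-2}$, so that $\Lambda/q>1+\bar\theta$. Choose $\omega<1/4$ and $J\in\mathbb N$ such that
$$g=1-q-(2+5\bar\theta)\omega>0,\qquad \Lambda\sum_{j=0}^{J-1}g^j>1+\bar\theta.\tag{11}$$
Let $Z=Z_1+\dots+Z_{L-1}$. By (7) with $t_1=1+5\omega/2$, we can fix $L$ and $\delta$ such that
$$\mathbf P(U\ge\omega)+\Lambda\,\mathbf P\big(Z\notin(1+2\omega,1+3\omega)\big)\le\omega.\tag{12}$$

We now let $n\to\infty$ in an isolated flower, on the time interval $[0,2J]$. Here $na^L$ is constant. Call a petal a *route* if:

- each of its contact clocks rings exactly once, in order, at times $s_0<\dots<s_{L-1}$;
- each relay is susceptible at its incoming ring and, if exposed then, would still be infectious at its outgoing ring.

This event depends only on the petal's own randomness. The route has *launch time* $s_0$ and *delay* $s_{L-1}-s_0$.

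The probability that some petal has more than $L$ contact rings is $O(na^{L+1})\to0$. Outside that event, the hub is contacted exactly at the ends of the routes launched while it is infectious. A given petal is a route with times $(s_\ell)$ with density
$$a^Le^{-2JaL}\prod_{\ell=1}^{L-1}\tau_r\,\mathbf P(U>s_\ell-s_{\ell-1}).$$
Petals are independent. Hence the routes converge in total variation to a Poisson process of launches of rate $\Lambda/\mu$, with independent delays distributed as $Z$, restricted to those ending by time $2J$. None of these errors depends on $\theta_h$.

In this limit, call an episode of the hub *good* if:

- it lasts less than $\omega$ and launches at least one route;
- all its routes have delays in $(1+2\omega,1+3\omega)$;
- the following vigilance time lies in $[1-\omega,1+\omega]$;
- the waiting time to vaccination after that exceeds $5\omega$.

The probability of launching no route is $\mathbf Ee^{-\Lambda U/\mu}=q$. By (12), an episode is good with probability at least $g$. The same bound holds given that all earlier episodes were good, since each episode uses new holding times and a new interval of launches.

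Suppose an episode starts at time $t$, and that it and all earlier episodes are good. Contacts left over from the previous episode arrive before $t+2\omega$ and have no effect. The hub becomes susceptible during $[t+1-\omega,t+1+2\omega)$, and the episode's own contacts arrive during $(t+1+2\omega,t+1+4\omega)$. The first of them starts a new episode, before time $t+2$.

The number of episodes in $[0,2J]$, truncated at $J$, therefore has mean at least $\sum_{j<J}g^j$ in the limit. By (11), $\Lambda\nu>1+\bar\theta$ for large $n$, uniformly in $\theta_h\le\bar\theta$. ■

The theorem covers constant durations and Erlang laws of high order. With the linear vaccination cost used in [1, Sec. V], a budget of order $\Lambda$ per hub is certified, while equal spending on the hubs must be at least of order $\Lambda^3$ to avoid persistence.

**Remark IV.6 (A safe allocation)** Suppose $F$ has hazard rate at most $\bar\gamma$. Then $\bar\gamma\ge1$, and the stationary residual time also has hazard rate at most $\bar\gamma$. The function $y(t)=\mathbf P(B,\xi(t)=\mathbb S)$ in (8) satisfies $\dot y\le\bar\gamma(\mathbf P(B)-y)-\theta y$ for $t\ge t_m$. Also $y(t_m)=0$, or $y(0)\le\tau_\theta$ if $m=0$. Thus (8), and with it (1), holds with $\tau_\theta$ replaced by $\bar\gamma/(\bar\gamma+\theta)$. The geometric programs of [1] are therefore valid for such a law if they are run with $\gamma_i=\bar\gamma$ in place of the reciprocal mean. •

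## V. Examples

Several standard duration models fail the test at every vaccination rate.

**Proposition V.1** *Let $\Phi(r)=\int_0^\infty e^{rt}\bar F(t)\,dt$ and $r^*=\sup\{r:\Phi(r)<\infty\}$. If $(C_\theta)$ holds for some $\theta>0$, then $0<r^*<\infty$ and $(r^*-r)\Phi(r)$ is bounded on $[0,r^*)$.*

*Proof:* By (9), $r^*>0$. Since $k_\theta\ge0$, equation (3) with $\eta=0$ gives, for $r<r^*$,
$$\kappa(r):=\int_0^\infty e^{rt}k_\theta(t)\,dt=\frac{\Phi(r)}{1+\theta\Phi(r)}<\frac1\theta.$$
Let $c=\int tk_\theta(t)\,dt>0$. For $0\le r<r'<r^*$,
$$c\,(r'-r)\le\kappa(r')-\kappa(r)\le\frac1\theta-\kappa(r)=\frac1{\theta(1+\theta\Phi(r))}.$$
Letting $r'\uparrow r^*$ proves both remaining claims. ■

Falsely certified networks therefore exist under every cap, however small, for the following laws:

- lognormal laws and Weibull laws of shape below one, for which $r^*=0$;
- bounded laws and Weibull laws of shape above one, for which $r^*=\infty$;
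- gamma laws of shape above one, including multistage Erlang laws, for which $(r^*-r)\Phi(r)\to\infty$.

A finite positive critical cap also occurs. Let $F$ be the law of the sum of two independent exponential stages with rates $\gamma_1,\gamma_2$. Then
$$\hat u_\theta(s)=\frac{\gamma_1\gamma_2}{s\,\big[s^2+(\theta+\gamma_1+\gamma_2)s+\gamma_1\gamma_2+\theta(\gamma_1+\gamma_2)\big]}.$$
This is a second-order step response, which overshoots exactly when the quadratic has nonreal roots. That happens for
$$(\sqrt{\gamma_1}-\sqrt{\gamma_2})^2<\theta<(\sqrt{\gamma_1}+\sqrt{\gamma_2})^2.$$
By Proposition III.1 and Theorem IV.3, the certificate is valid on all networks under the cap $\bar\theta$ if and only if $\bar\theta\le(\sqrt{\gamma_1}-\sqrt{\gamma_2})^2$.

## VI. Conclusions

Under a cap on vaccination, the G-SEIV spectral certificate bounds the stochastic epidemic on all weighted digraphs exactly when two single-node susceptibility curves do not cross their common limit. Without a cap, this forces exponential vigilance. Although $Q$ depends only on the mean duration of immunity, the guarantee it provides depends on the whole law. We have not determined the corresponding criterion for undirected networks, or for allocations whose vaccination rates are also bounded from below.

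## Appendix

### A. Proof of Proposition III.1

Clearly (b) implies (c).

*(a) implies (b).* Let $0<\eta<\bar\theta$. Solving the Volterra equation (3) gives
$$k_\eta=\sum_{j\ge0}(\bar\theta-\eta)^j\,k_{\bar\theta}^{*(j+1)}\ge0.$$
Hence $K_\eta$ decreases to $0$ and is nonnegative. Put $\alpha=\bar\theta(1+\eta)/(1+\bar\theta)$, and note that $\eta<\alpha<\bar\theta$. By (5), $k_\eta\ge\alpha K_\eta\ge\eta K_\eta$, so $w_\eta\ge0$.

*(c) implies (a).* It suffices to show that $k_{\bar\theta}\ge0$. By (3), $|k_\eta(t)-k_\theta(t)|\le|\theta-\eta|\,t$. The set of $\theta\in[0,\bar\theta]$ with $k_\theta\ge0$ is therefore closed, and it contains $0$. Let $\eta$ be its maximum, and suppose $\eta<\bar\theta$.

Define $\alpha\in(\eta,\bar\theta)$ as above. Equation (5) at $\bar\theta$ gives $-K_\eta'\ge\alpha K_\eta$, so
$$0\le K_\eta(t)\le e^{-\alpha t}.$$
Take $\theta\in(\eta,\alpha)$. By (c), $(e^{\theta t}K_\theta)'=-e^{\theta t}w_\theta\le0$, and in particular $K_\theta\le1$.

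If $K_\theta(t_0)<0$ for some $t_0$, there is $c>0$ such that $K_\theta(t)\le-ce^{-\theta t}$ for all $t\ge t_0$. For these $t$, equation (4) gives
$$ce^{-\theta t}\le-K_\theta(t)\le(\theta-\eta)(k_\eta*K_\theta)(t)\le(\theta-\eta)\int_0^{t_0}k_\eta(t-s)\,ds\le(\theta-\eta)\,e^{-\alpha(t-t_0)}.$$
This is impossible for large $t$, because $\alpha>\theta$. Hence $K_\theta\ge0$ and $k_\theta=w_\theta+\theta K_\theta\ge0$, which contradicts the maximality of $\eta$. ■

### B. Proof of Proposition IV.2

Expose $\lceil\sigma M\rceil$ hubs, and let $Y(t)$ be the number of infectious hubs.

*Construction.* Give each node a vaccination clock, a progression clock and a recovery clock. Give each edge within a flower a contact clock. Every vaccination or recovery ring carries an independent mark with law $F$, used as the vigilance time if the ring takes effect.

Each hub also receives *candidates* at rate $b$, with independent uniform marks in $[0,1]$. A candidate at time $s$ is a contact if its mark is at most $Y(s-)/M$. The state of a flower consists of its nodes' compartments and residual vigilance times. Let $\pi$ be its disease-free stationary law.

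Let $\psi(s)$ be the probability that the hub is infectious at time $s$ in the isolated flower defining $\nu$. Then $\int_0^\infty\psi=\mu\nu$. By hypothesis, we can choose $H,h>0$ and $\zeta\in(0,1/2)$ such that
$$R:=(1-2\zeta)(1-\zeta)\,e^{-\delta h}\,b\int_0^H\big(\tau_h\psi(s)-3\zeta\big)\,ds>1.$$

*Step 1: most flowers have short residual times.* Call a flower *regular* if all its residual vigilance times are at most $W$. It can be irregular at time $t$ only if an initial residual time exceeds $t+W$, or a ring at some time $s\le t$ has a mark exceeding $t-s+W$. This event has probability at most
$$\sum_i(1+\theta_i+\delta)\int_W^\infty\bar F,$$
where the sum is over the nodes of one flower. Fix $W$ so that this is at most $\zeta$. These events are independent across flowers. By Hoeffding's inequality, at any fixed time at least $(1-2\zeta)M$ flowers are regular, except with probability $e^{-2\zeta^2M}$.

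*Step 2: an isolated regular flower forgets its state.* We claim that there is $W'$ such that, from any regular state, an isolated flower is within total variation distance $3\zeta$ of $\pi$ at all times $t\ge W'$.

In each unit time interval, with a fixed positive probability, no contact clock rings and every node has a progression ring followed by a recovery ring. This removes the disease. So there is a fixed time at which the flower is disease-free with probability at least $1-\zeta$. By the estimate in Step 1, it is also regular at that time with probability at least $1-\zeta$.

From a regular disease-free state, the nodes evolve independently and each visits $\mathbb S$ within time $W$. After that, each converges in total variation to its steady state, because its cycle length has a density and a finite mean. This proves the claim.

*Step 3: a positive level is maintained.* Put $H'=H+W'$. Choose $\bar y\in(0,\sigma)$ with $e^{-b\bar yH'}\ge1-\zeta$, and set $y=\tfrac12\bar y\,e^{-\delta(H'+h)}$. We show that there is $c_1>0$ such that, for every $t\ge0$,
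$$\mathbf P\big(Y\ge yM\text{ on }[0,t],\text{ but not on }[t,t+h]\big)\le3e^{-c_1M}.\tag{13}$$

Suppose first that $Y>\bar yM$ at some time in $[(t-H')^+,t]$. This always happens if $t\le H'$. From the first such time, each infectious hub independently has no recovery ring for a period $H'+h$ with probability $e^{-\delta(H'+h)}$. The conditional mean number of such hubs is at least $2yM$. By Hoeffding's inequality, $Y\ge yM$ on $[t,t+h]$ except with probability $e^{-2y^2M}$.

In the remaining case, $t>H'$ and $yM\le Y\le\bar yM$ on $[t-H',t]$. Call a flower *successful* if:

1. it has exactly one candidate with mark at most $\bar y$ in $(t-H',t]$, and this candidate lies in $[t-H,t]$ and has mark at most $y$;
2. when the flower is run from its state at $t-H'$, with its own clocks and this single outside contact, its hub is infectious at time $t$;
3. the hub's recovery clock does not ring in $(t,t+h]$.

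In the case under consideration, the true evolution of a successful flower is the one described in item 2. Its hub is thus infectious throughout $[t,t+h]$.

The definition of success does not involve $Y$ after time $t-H'$. Given the history up to that time, the success events are therefore independent across flowers. By Step 2, a regular flower succeeds with probability at least
$$e^{-b\bar yH'}e^{-\delta h}\,by\int_0^H\big(\tau_h\psi(s)-3\zeta\big)\,ds.$$
If at least $(1-2\zeta)M$ flowers are regular at time $t-H'$, the conditional mean number of successes is at least $RyM$. There are then at least $yM$ successes, except with probability $e^{-2(R-1)^2y^2M}$. Together with Step 1, this proves (13).

Finally, $Y(0)\ge yM$. Set $c=c_1/3$ and sum (13) over $t=0,h,2h,\dots$ up to $e^{cM}$. For large $M$, this shows that $Y\ge yM$ throughout $[0,e^{cM}]$ with probability at least $1-e^{-cM}$. ■
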